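# Nonconvergence to unstable points: a short proof by comparing two paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic approximation follows a vector field $F$ with steps of order $n^{-\gamma}$. It is perturbed by martingale noise that is bounded and nondegenerate on the same scale. Pemantle (1990) proved, for $F$ of class $C^2$ and $1/2<\gamma\le 1$, that such a process has probability zero of converging to a given linearly unstable zero of $F$. This note gives a short proof that uses no invariant manifold and no Lyapunov function. A Laplace transform identity shows that two runs which start together and stay near the zero must have nearly equal discounted noise sums. A variance computation shows that two independent runs often do not. The proof needs only $F\in C^1$ and $0<\gamma\le1$.

## 1. Introduction

Consider a sequence of random points in $\mathbb R^d$, adapted to a filtration $(\mathcal F_n)$ and satisfying

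$$v_{n+1}=v_n+a_nF(v_n)+\xi_n. \tag{1}$$

Here $F$ is a vector field, the step size $a_n$ is $\mathcal F_n$-measurable, and the noise satisfies $\mathbf E(\xi_n\mid\mathcal F_n)=0$. Both $a_n$ and the conditional law of $\xi_n$ may depend on the entire past. Urn processes and Robbins–Monro schemes have this form.

A zero $p$ of $F$ is *linearly unstable* if $T=DF(p)$ has an eigenvalue with positive real part. Nothing is assumed about the other eigenvalues. Pemantle (1990) showed that $\mathbf P(v_n\to p)=0$ at such a point, provided that $F$ is $C^2$, the steps and noise have order $n^{-\gamma}$ with $1/2<\gamma\le1$, and the noise is nondegenerate.

The difficulty is that the process might approach $p$ very slowly. The linearization error $F(v_n)-T(v_n-p)$ is small compared with $|v_n-p|$, but its effect can still far exceed that of the noise. The usual remedy is to construct a center-stable manifold and follow the distance of the process from it.

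Here the process is compared with an independent copy of itself. The linearization error for the difference of two paths is small *compared with that difference*, so it can be absorbed in one inequality. What remains is to estimate the moments of one explicit martingale sum. Beyond calculus and elementary inequalities, the proof uses only Plancherel's identity, orthogonality of martingale differences and Lévy's zero–one law.

Section 2 states the theorem and relates it to earlier work. Section 3 proves a deterministic inequality for pairs of paths, and Section 4 applies it to the process.

## 2. Statement of Theorem 1 and earlier results

Let $\Delta$ be a relatively open subset of an affine subspace of $\mathbb R^d$, and let $T\Delta$ be the parallel linear subspace. Let $F:\Delta\to T\Delta$ be of class $C^1$. Let $(v_n)$ be a process in $\Delta$ satisfying (1), with the measurability and mean-zero assumptions stated there.

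**Theorem 1.** *Let $p\in\Delta$ be a zero of $F$ and let $\mathcal N$ be a neighborhood of $p$. Suppose that*

(i) *$p$ is linearly unstable.*

*Suppose also that there are constants $\gamma\in(0,1]$, $c_1,c_2,c_3,c_4>0$ and $n_0\ge1$ such that, for $n\ge n_0$, almost surely on $\{v_n\in\mathcal N\}$,*

(ii) $c_1n^{-\gamma}\le a_n\le c_2n^{-\gamma}$,

(iii) $\mathbf E\big((\xi_n\cdot\theta)^+\mid\mathcal F_n\big)\ge c_3n^{-\gamma}$ *for every unit vector $\theta\in T\Delta$,*

(iv) $|\xi_n|\le c_4n^{-\gamma}$.

*Then there is a ball $B$ centered at $p$ such that, almost surely, $v_n\notin B$ for infinitely many $n$. In particular, $\mathbf P(v_n\to p)=0$.*

Theorem 1 of Pemantle (1990) is the last assertion in the case $F\in C^2$, $\gamma>1/2$. As in that theorem, the step sizes may be random, the hypotheses are local, and $T$ may have eigenvalues on the imaginary axis. The proof will use (iii) for only one vector $\theta$.

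**Example.** An urn starts with $m$ balls, including at least one of each of $d$ colors. When the vector of proportions is $v$, a ball of color $i$ is added with probability $f_i(v)$, where $f$ is $C^1$. Then (1) holds on the open simplex with $F(v)=f(v)-v$ and $a_n=1/(m+n+1)$. Conditions (ii) and (iv) hold with $\gamma=1$, and the left side of (iii) equals

$$a_n\sum_i f_i(v_n)\big(\theta_i-f(v_n)\cdot\theta\big)^+ .$$

At an interior fixed point $p$ of $f$, the sum is positive for each unit vector $\theta$ whose coordinates add to zero. Compactness gives (iii) near $p$. So the proportions almost surely do not converge to $p$ if $Df(p)$, acting on $T\Delta$, has an eigenvalue with real part greater than $1$.

**Earlier proofs.** Pemantle (1990) straightens a $C^2$ center-stable manifold and uses an adapted quadratic form to measure distance from it. He then proves an escape estimate and a no-return estimate for this distance, and localizes by a coupling. Benaïm (1999, Section 9) extends that approach to more general invariant sets, and Tarrès (2000) improves the probabilistic estimates.

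Brandière and Duflo (1996) treat unbounded noise, again using a center-stable manifold. Raimond and Tarrès (2023) identify inaccuracies in that proof and give a corrected statement, their Theorem 2.2.4. They derive it from a sequence of nonconvergence theorems for continuous-time processes. Unless all eigenvalues have positive real part, it requires a Hölder continuous derivative. Benaïm and Faure (2012, Theorem 3.12) allow $C^1$ fields under stronger assumptions on the noise. These works also cover situations not treated here, such as unbounded noise, additional remainder terms and unstable periodic orbits.

Qiu, Ma, Milzarek and Zhang (2026) use a pathwise Lyapunov–Perron construction for $C^1$ fields and need no lower bound on the noise. They assume instead that the starting point has a density and that the random update maps are invertible. Their theorem therefore does not contain Pemantle's, which allows a fixed starting point as in the example.

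**Sources of the method.** Jin, Ge, Netrapalli, Kakade and Jordan (2017) compare two trajectories of gradient descent to show that the set of starting points stuck near a saddle is thin. Proposition 1 below is a statement of the same kind about the forcing term. Its proof is a form of the Lyapunov–Perron estimate, carried out by Fourier transform in a weighted $L^2$ space as in the theory of inertial manifolds [Miklavčič (1991); see also Zelik (2014)]. The idea that convergence imposes an improbable constraint on a discounted noise series appears in Brandière and Duflo (1996). The interpolation on the clock $\sum a_k$ is standard [Benaïm (1999)], and the concluding zero–one argument follows Pemantle (1990). The contribution here is to apply the two-path estimate to independent copies of the process, which removes the need for both the manifold and the escape and no-return estimates.

## 3. Proof of Theorem 1: Analytic part

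The aim is to find a linear functional that takes nearly the same value on the forcing terms of any two paths confined near $p$.

Identify the affine subspace isometrically with a Euclidean space, again called $\mathbb R^d$. Let $\mu$ be an eigenvalue of $T=DF(p)$ with $\rho=\operatorname{Re}\mu>0$. Choose a left eigenvector $w\in\mathbb C^d$, so that

$$w\cdot Ty=\mu\,w\cdot y\qquad(y\in\mathbb C^d),$$

where the dot product is bilinear. Scale $w$ so that $\theta=\operatorname{Re}w$ is a unit vector. Fix $\lambda\in(0,\rho)$ that is not the real part of any eigenvalue of $T$.

For measurable $f:[0,\infty)\to\mathbb R^d$ with $|f(t)|/(1+t)$ bounded, define

$$\hat f(z)=\int_0^\infty e^{-zt}f(t)\,dt\quad(\operatorname{Re}z>0),\qquad \|f\|^2=\int_0^\infty e^{-2\lambda t}|f(t)|^2\,dt,\qquad Lf=\mu\,w\cdot\hat f(\mu).$$

Plancherel's identity reads $\|f\|^2=\frac1{2\pi}\int_{\mathbb R}|\hat f(\lambda+is)|^2\,ds$. There is a constant $K$ such that

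$$|Lf|\le K\|f\|,\qquad\text{and}\qquad (1+|z|)\,\big|(z-T)^{-1}\big|\le K\quad\text{for }\operatorname{Re}z=\lambda, \tag{2}$$

where matrices carry the operator norm. The first bound is Cauchy–Schwarz, since $\rho>\lambda$. The second holds because the line contains no eigenvalue and $z(z-T)^{-1}\to I$ as $|z|\to\infty$.

The forcing term, or *residual*, of a path $x$ is

$$Rx(t)=x(t)-\int_0^tF(x(s))\,ds .$$

**Proposition 1.** *Let $\varepsilon>0$. If $B$ is a sufficiently small closed ball centered at $p$, then for any two measurable paths $x,x':[0,\infty)\to B$, the function $u=Rx-Rx'$ satisfies*

$$|Lu|\le\varepsilon\|u\|.$$

**Proof.** Put $y=x-x'$ and $r=F(x)-F(x')-Ty$. By the mean value inequality, $|r|\le\delta|y|$, where $\delta=\sup_B|DF-T|$ tends to zero with the radius of $B$. The functions $y$ and $r$ are bounded, and $u(t)=y(t)-\int_0^t(Ty+r)\,ds$. Taking Laplace transforms gives

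$$(z-T)\,\hat y(z)=\hat r(z)+z\,\hat u(z)\qquad(\operatorname{Re}z>0). \tag{3}$$

First use (3) on the line $\operatorname{Re}z=\lambda$. There $|\hat y|\le K(|\hat r|+|\hat u|)$ by (2), so Plancherel's identity gives

$$\|y\|\le K\|r\|+K\|u\|\le K\delta\|y\|+K\|u\|.$$

Since $\|y\|<\infty$, it follows that $\|y\|\le2K\|u\|$ once $K\delta\le1/2$.

Next use (3) at $z=\mu$ and take the dot product with $w$. The left side vanishes, leaving $Lu=-\mu^{-1}Lr$. Hence

$$|Lu|\le|\mu|^{-1}K\delta\|y\|\le2|\mu|^{-1}K^2\delta\,\|u\|,$$

which is at most $\varepsilon\|u\|$ when $\delta$ is small. $\square$

## 4. Proof of Theorem 1: Probabilistic part

The first lemma estimates the noise accumulated after time $n$. The second combines these estimates with Proposition 1 to show that the process leaves a small ball with probability bounded away from zero.

Let $B\subseteq\mathcal N$ be a closed ball in $\Delta$, centered at $p$, on which $|F|\le1$. Fix $n\ge n_0$ and put

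$$h=n^{-\gamma},\qquad \tau=\inf\{k\ge n:v_k\notin B\},\qquad A=\{\tau=\infty\},\qquad t_k=\sum_{j=n}^{k-1}a_j .$$

Both lemmas use the assumptions on the process only at times $k\ge n$. The letters $c,C$ denote positive constants, which may change from line to line and depend only on $T,\mu,w,\lambda$ and $c_1,\dots,c_4$. In particular, they do not depend on $B$, on $n$ or on the law of the process.

The accumulated noise on the clock $(t_k)$ is

$$M(t)=\sum_{k\ge n}\mathbf 1_{\{k<\tau,\ t_{k+1}\le t\}}\,\xi_k .$$

For $n\le k<\tau$, conditions (ii) and (iv) give $|\xi_k|\le(c_4/c_1)a_k$. Therefore

$$\sum_{k\ge n}\mathbf 1_{\{k<\tau,\ t_{k+1}\le t\}}\,|\xi_k|\le Ct. \tag{4}$$

So $L$ may be applied to $M$ term by term, which yields the discounted noise sum

$$Z=LM=\sum_{k\ge n}X_k,\qquad X_k=\mathbf 1_{\{k<\tau\}}\,e^{-\mu t_{k+1}}\,w\cdot\xi_k .$$

Both $\{k<\tau\}$ and $t_{k+1}$ are $\mathcal F_k$-measurable, so the summands of $M(t)$ and of $Z$ are martingale differences.

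**Lemma 1.** *We have $\mathbf EZ=0$ and*

$$\mathbf E\|M\|^2\le Ch,\qquad \mathbf E|Z|^4\le Ch^2,\qquad \mathbf E|Z|^2\ge c\,h\,\mathbf P(A).$$

**Proof.** Each summand of $M(t)$ has length at most $c_4h$. Orthogonality and (4) therefore give $\mathbf E|M(t)|^2\le Cht$. Integrating against $e^{-2\lambda t}$ proves the first bound.

For the second bound, let $s_k=c_1\sum_{j=n}^{k-1}j^{-\gamma}$. Since $t_{k+1}\ge s_{k+1}$ when $k<\tau$, we have $|X_k|\le b_k$ for the nonrandom numbers $b_k=c_4|w|k^{-\gamma}e^{-\rho s_{k+1}}$. Moreover,

$$\beta:=\sum_{k\ge n}b_k^2\le Ch\sum_{k\ge n}(s_{k+1}-s_k)e^{-2\rho s_{k+1}}\le Ch\int_0^\infty e^{-2\rho s}\,ds\le Ch .$$

Thus the partial sums $Z_m=\sum_{n\le k<m}X_k$ satisfy $\mathbf E|Z_m|^2\le\beta$ and converge to $Z$ in $L^2$. In particular $\mathbf EZ=0$. Now expand

$$|Z_m|^2=\sum_{n\le k<m}|X_k|^2+2\sum_{n\le k<m}\operatorname{Re}\big(\overline{Z_k}X_k\big).$$

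The first sum is at most $\beta$. The second has orthogonal terms, so its second moment is at most $\sum_k b_k^2\,\mathbf E|Z_k|^2\le\beta^2$. Hence $\mathbf E|Z_m|^4\le(\beta+2\beta)^2$, and Fatou's lemma gives $\mathbf E|Z|^4\le Ch^2$.

For the third bound, consider the first $\lceil1/h\rceil$ indices $k\ge n$. Since $\gamma\le1$, they satisfy $k\le2n$, so $k^{-\gamma}\ge h/2$. There are at most $2/h$ of them, so $t_{k+1}\le2c_2$ on $\{k<\tau\}$. As $|w\cdot\xi_k|\ge(\theta\cdot\xi_k)^+$, condition (iii) and Jensen's inequality give

$$\mathbf E\big(|X_k|^2\mid\mathcal F_k\big)\ge\mathbf 1_{\{k<\tau\}}\big(e^{-2\rho c_2}c_3h/2\big)^2 .$$

Each of these $\lceil 1/h\rceil$ indices therefore contributes at least $c\,h^2\,\mathbf P(A)$ to $\mathbf E|Z|^2=\sum_k\mathbf E|X_k|^2$. $\square$

**Lemma 2.** *There are $\varepsilon>0$ and a ball $B$ as above, depending only on $F,p,\mathcal N$ and $c_1,\dots,c_4$, with the following property. If $h=n^{-\gamma}\le\varepsilon$ and $v_n$ lies almost surely in a fixed set of diameter at most $h$, then $\mathbf P(A)\le1-\varepsilon$.*

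**Proof.** Take $\varepsilon\in(0,1/2)$ and let $B$ be small enough for Proposition 1. Suppose that $h$ and $v_n$ are as stated but $\mathbf P(A)>1-\varepsilon$.

On $A$ we have $t_k\uparrow\infty$, by (ii) and $\gamma\le1$. Setting $x(t)=v_k$ for $t_k\le t<t_{k+1}$ thus defines a path $x:[0,\infty)\to B$. Summing (1) shows that

$$Rx(t)=v_n+M(t)-(t-t_k)F(v_k)\qquad(t_k\le t<t_{k+1}). \tag{5}$$

The last term has length at most $c_2h$.

Take an independent copy of the whole process, including its step sizes, and mark the corresponding objects with primes. Then $|v_n-v_n'|\le h$. On $A\cap A'$, equation (5) gives

$$u:=Rx-Rx'=M-M'+g,\qquad \sup_t|g(t)|\le(1+2c_2)h .$$

Proposition 1 and (2) now show that, on $A\cap A'$,

$$|Z-Z'|=|Lu-Lg|\le\varepsilon\|u\|+K\|g\|\le\varepsilon\big(\|M\|+\|M'\|\big)+Ch. \tag{6}$$

The complement of $A\cap A'$ has probability less than $2\varepsilon$. Use (6) on $A\cap A'$ and Cauchy–Schwarz on its complement. The upper bounds of Lemma 1 and $h\le\varepsilon$ give

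$$\mathbf E|Z-Z'|^2\le C(\varepsilon^2h+h^2)+\sqrt{2\varepsilon}\,\big(\mathbf E|Z-Z'|^4\big)^{1/2}\le C\sqrt\varepsilon\,h .$$

But $Z$ and $Z'$ are independent with mean zero, and $\mathbf P(A)>1/2$, so the lower bound of Lemma 1 gives

$$\mathbf E|Z-Z'|^2=2\,\mathbf E|Z|^2\ge ch .$$

Thus $c\le C\sqrt\varepsilon$, with $c$ and $C$ independent of $\varepsilon$. This is a contradiction if $\varepsilon$ was chosen small enough. $\square$

To finish the proof of Theorem 1, take $\varepsilon$ and $B$ from Lemma 2. Suppose that, for some $m$, the event

$$H=\{v_k\in B\text{ for all }k\ge m\}$$

has positive probability. By Lévy's zero–one law, $\mathbf P(H\mid\mathcal F_n)\to\mathbf 1_H$ almost surely. So there is an $n\ge\max(m,n_0)$ with $n^{-\gamma}\le\varepsilon$ for which $\mathbf P(H\mid\mathcal F_n)>1-\varepsilon$ with positive probability. Countably many balls $Q$ of diameter $n^{-\gamma}$ cover $\mathbb R^d$. For one of them the event

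$$G=\{\mathbf P(H\mid\mathcal F_n)>1-\varepsilon\}\cap\{v_n\in Q\}$$

has positive probability.

Since $G\in\mathcal F_n$, conditioning on $G$ does not change conditional expectations given $\mathcal F_k$ for $k\ge n$. Lemma 2 therefore applies under $\mathbf P(\cdot\mid G)$ and gives $\mathbf P(A\mid G)\le1-\varepsilon$. This is impossible, because $H\subseteq A$ and $\mathbf P(H\mid G)>1-\varepsilon$. Hence $\mathbf P(H)=0$ for every $m$, which proves Theorem 1. $\square$
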